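# Sharp Factor-of-Two Thresholds for Mismatched Horizons in Maximum Causal Entropy Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Maximum discounted causal entropy inverse reinforcement learning has two discount factors, $\beta$ for entropy and $\gamma$ for reward features, but its algorithms were specified only for $\beta=\gamma$. We determine how far apart the two can be before worst-case convergence rates deteriorate. Write $\beta=\gamma^\rho$. In every finite Markov decision process with known dynamics, and uniformly over experts, $D$ sufficiently long demonstrations suffice to come within $O(D^{-\min(\rho,1/2)})$ of the minimax discounted log-loss. For $\rho\le1/2$, this rate is optimal on every irreducible process whose feature expectations depend on the policy. For $\rho>1/2$, no larger exponent holds for all processes. Deriving a soft Bellman policy for a bounded reward from $n$ simulated transitions has minimax error of order $1/n$ if $\rho<2$, $(\log n)/n$ if $\rho=2$, and $n^{-\rho/(2\rho-2)}$ if $\rho>2$. For normalized features and parameters, the optimal dimension-free rate of deterministic gradient methods changes at the same point. Taking these three resources one at a time, the worst-case rates of the equal-discount problem all survive exactly when $\gamma^2<\beta\le\sqrt\gamma$.**

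## I. Introduction

Inverse reinforcement learning (IRL) explains behavior observed in a Markov decision process (MDP) by means of a reward function. The maximum causal entropy approach of Ziebart et al. [1] selects the most random policy that reproduces the expert's expected reward features. Bloem and Bambos [2] carried this approach to an infinite horizon. Their maximum discounted causal entropy (MDCE) problem discounts features by the expert's factor $\gamma$ and entropy by the analyst's factor $\beta$. As in the static theory [3], its solution minimizes the worst-case log-loss over all experts with the given feature expectations. The algorithms in [2] assume $\beta=\gamma$, which the authors identify as a weakness. Unequal factors make the solution non-stationary, as they do in ordinary MDPs [4], but for fixed factors it can still be approximated by backward induction. The remaining question is whether it can be learned as efficiently.

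Existing rates concern a fixed temperature, whereas $\beta\ne\gamma$ sends the temperature $(\beta/\gamma)^t$ to zero or infinity along a trajectory. With $D$ samples, Dudík et al. [5] bound the excess log-loss of static maximum entropy estimation by a parameter norm times $O(D^{-1/2})$. Schlaginhaufen and Kamgarpour [6] obtain $O(1/D)$ for finite horizon IRL, given bounded parameters and a lower bound on curvature. Hazan et al. [7] show, for logistic regression, that such fast rates can fail without curvature. Straszak and Vishnoi [8] prove stability of static maximum entropy distributions up to the boundary of the feasible set. With $n$ samples, entropy-regularized MDPs can be solved with error $\tilde O(1/n)$ [9] (see also [10]). Optimal gradient methods are known for general Hölder smooth functions [11], [12]. We know of no corresponding rates for MDCE IRL with $\beta\neq\gamma$.

In this paper, we find these rates for the three resources that the algorithms in [2] consume. They depend on
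$$\rho\triangleq\log\beta/\log\gamma,$$
the ratio of the feature horizon $1/\log(1/\gamma)$ to the entropy horizon $1/\log(1/\beta)$. Table I lists them.

**TABLE I. Optimal worst-case error for fixed $\beta$ and $\gamma$**

| Resource | $\rho<1/2$ | $1/2\le\rho<2$ | $\rho=2$ | $\rho>2$ |
|---|---|---|---|---|
| $D$ demonstrations | $D^{-\rho}$ | $D^{-1/2}$ | $D^{-1/2}$ | $D^{-1/2}$ |
| $n$ simulated transitions | $n^{-1}$ | $n^{-1}$ | $n^{-1}\log n$ | $n^{-\rho/(2\rho-2)}$ |
| $N$ gradient evaluations | $N^{-2}$ | $N^{-2}$ | $N^{-2}\log N$ | $N^{-(\rho+2)/(2\rho-2)}$ |

The first row assumes known dynamics and demonstrations of length at least $\log_{1/\gamma}D$. Its constants depend on the MDP but not on the expert, and it needs no Slater condition, parameter bound or curvature bound. For $\rho>1/2$, it is optimal in the sense that no larger exponent holds for all MDPs. The second row assumes a known bounded reward. The third concerns deterministic methods in unrestricted dimension, with normalized features and parameters. The last two rows are tight up to constants.

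For example, the experiment in [2] has $\gamma=0.8$, so all three rates survive for $0.64<\beta\le\sqrt{0.8}\approx0.894$. With $\beta=0.99$, accuracy $\epsilon$ requires $\Omega(\epsilon^{-22})$ demonstrations on every irreducible MDP whose feature expectations depend on the policy. Reaching the threshold $\sqrt\gamma$ also requires a new estimator. For rational $\gamma$, methods that see only the empirical feature expectations, as those in [2] do, lose the exponent $1/2$ as soon as $\beta>\gamma$.

Section II fixes notation, and Section III defines the estimation problem. Section IV controls the maximum entropy near the boundary of the feasible set. Section V treats demonstrations, Section VI treats simulation and gradient methods, and Section VII concludes.

## II. Preliminary Definitions and Assumptions

### A. Markov Decision Processes

An *instance* consists of finite sets $\mathcal S$ and $\mathcal A$, an initial distribution $P_0$, transition probabilities $P$, features $f:\mathcal S\times\mathcal A\to\mathbf R^K$, and factors $\beta,\gamma\in(0,1)$. It is *irreducible* if every stationary policy induces an irreducible chain. Policies may be randomized and history-dependent.

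Under a policy $\pi$, let $\mu_t^\pi$ be the law of $(S_t,A_t)$ and $\mathbf P_t^\pi$ the law of $(S_{0:t},A_{0:t})$. The *occupancy* is $x_\pi=\sum_t\gamma^t\mu_t^\pi$. The *feature expectation vector* (FEV) is $\bar f_\pi=\sum_{s,a}x_\pi(s,a)f(s,a)$.

*Fact 1 ([13], Sections 5.5 and 6.9):* Every policy has the same marginals $\mu_t$ as some Markov policy. The occupancies obtainable from a nonnegative initial measure $\nu$ are the nonnegative solutions of
$$\sum_a x(s,a)=\nu(s)+\gamma\sum_{s',a'}P(s|s',a')\,x(s',a').\tag{1}$$
A solution $x$ is attained by the stationary policy proportional to $x(s,\cdot)$.

The set $\mathcal B$ of attainable FEVs is therefore a polytope. The letters $c$ and $C$ denote positive constants that may change between occurrences. Through Section V they may depend on the instance and on fixed exponents, but never on the expert or the sample size.

### B. Discounted Log-Loss and Entropy

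The discounted log-loss of a predictor $\pi$ on a policy $\tilde\pi$ is
$$L(\tilde\pi,\pi)\triangleq\mathbf E_{\tilde\pi}\Big[\sum_{t\ge0}-\beta^t\log\pi_t(A_t|S_{0:t},A_{0:t-1})\Big].$$
The discounted causal entropy is $H(\pi)\triangleq L(\pi,\pi)$. Put $\mathrm{KL}^\beta(\tilde\pi\|\pi)\triangleq L(\tilde\pi,\pi)-H(\tilde\pi)$. By the chain rule, for every $T$,
$$\mathrm{KL}^\beta(\tilde\pi\|\pi)=(1-\beta)\sum_t\beta^t\,\mathrm{KL}(\mathbf P_t^{\tilde\pi}\|\mathbf P_t^{\pi})\ge\beta^T\mathrm{KL}(\mathbf P_T^{\tilde\pi}\|\mathbf P_T^{\pi}).\tag{2}$$

### C. Soft Bellman Policies

Let $z_t\triangleq(\gamma/\beta)^t$. For $\theta\in\mathbf R^K$, the soft Bellman policy of [2] is $\pi_{\theta,t}(a|s)=\exp(Q_t(s,a)-V_t(s))$, where
$$Q_t=z_t\theta^\top f+\beta PV_{t+1},\qquad V_t(s)=\log\sum_a\exp Q_t(s,a).$$
We take the solution with $\beta^tV_t\to0$. In terms of $U_t=\beta^t\big(V_t-\frac{\log|\mathcal A|}{1-\beta}\big)$, the recursion reads
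$$U_t(s)=\beta^t\log\frac1{|\mathcal A|}\sum_a\exp\Big(\beta^{-t}\big(\gamma^t\theta^\top f+PU_{t+1}\big)(s,a)\Big).\tag{3}$$
Each step is nonexpansive in the supremum norm. Backward induction from $U_T=0$ therefore converges to this solution as $T\to\infty$, and $\|U_t\|_\infty\le\gamma^t\|\theta^\top f\|_\infty/(1-\gamma)$.

Let $g(\theta)\triangleq\mathbf E\,V_0(S_0)$. Telescoping gives, for every policy $\pi$,
$$L(\pi,\pi_\theta)=g(\theta)-\theta^\top\bar f_\pi,\qquad \mathrm{KL}^\beta(\pi\|\pi_\theta)=g(\theta)-\theta^\top\bar f_\pi-H(\pi).\tag{4}$$
Hence $g(\theta)=\max_\pi\{H(\pi)+\theta^\top\bar f_\pi\}$, and $\pi_\theta$ attains the maximum.

### D. Two-Point Lower Bounds

Write TV for total variation distance and $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard inequalities $\mathrm{TV}^2\le\mathrm{Hel}^2\le\min(2,\mathrm{KL})$ and $\mathrm{TV}^2\le\mathrm{KL}/2$, together with Le Cam's argument [14].

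*Fact 2:* Suppose two hypotheses have nonnegative losses that sum to at least $\Delta$ for every decision. If their observation laws are within total variation $1/2$, then the two expected losses of any decision rule sum to at least $\Delta/2$.

## III. The Estimation Problem

For $b\in\mathcal B$, the MDCE problem is
$$h(b)\triangleq\max\{H(\pi):\bar f_\pi=b\}.$$
The entropy $H(\pi)$ is at most the $\beta$-discounted sum of the conditional entropies of $A_t$ given $S_t$, with equality for Markov policies. This sum is concave and continuous on the compact convex set of marginal sequences. So a Markov policy $\pi^b$ attains the maximum, and $h$ is concave.

The guarantee in Theorem 1 of [2] is that the MDCE policy minimizes the worst-case log-loss. We measure how far a predictor falls short of this guarantee by its *excess log-loss*
$$\mathcal E(\pi,b)\triangleq\sup_{\tilde\pi:\,\bar f_{\tilde\pi}=b}L(\tilde\pi,\pi)-h(b).$$
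By (4),
$$\mathcal E(\pi_\theta,b)=g(\theta)-\theta^\top b-h(b).\tag{5}$$
For $b$ in the relative interior of $\mathcal B$, let $-\theta(b)$ be a supergradient of $h$ at $b$. Then $g(\theta(b))=h(b)+\theta(b)^\top b$. Thus $\pi_{\theta(b)}$ has zero excess and, by (4), the same law as $\pi^b$.

Taking $\tilde\pi=\pi^b$ shows that $\mathcal E(\pi,b)\ge\mathrm{KL}^\beta(\pi^b\|\pi)$. By (2) and the triangle inequality, for all $\pi$, $b$, $b'$ and $t$,
$$\mathcal E(\pi,b)+\mathcal E(\pi,b')\ge\tfrac12\beta^t\,\mathrm{Hel}^2\big(\mathbf P_t^{\pi^b},\mathbf P_t^{\pi^{b'}}\big).\tag{6}$$

An *estimator* knows the instance, observes $D$ independent demonstrations $(s_{d,t},a_{d,t})_{t=0}^{t_{\mathrm f}}$ of an unknown expert $\pi^{\mathrm E}$, and returns any predictor $\hat\pi$. Its *risk* is $\sup_{\pi^{\mathrm E}}\mathbf E\,\mathcal E(\hat\pi,\bar f_{\pi^{\mathrm E}})$. Let $\mathcal R_D$ be the infimum of the risk over estimators.

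## IV. Regularity of the Maximum Entropy

*Fact 3:* Fix $r'\in(0,1)$. Suppose a policy has FEV $b'$ and, at each time $t$, its marginal is within total variation $q_t$ of that of $\pi^b$. Then $h(b)-h(b')\le C\sum_t\beta^tq_t^{r'}$.

This follows by passing to a Markov policy with the same marginals, because $-u\log u$ is Hölder continuous of order $r'$ on $[0,1]$.

*Lemma 1:* Let $0<r\le\rho$ and $r<1$. Then $|h(b)-h(b')|\le C\|b-b'\|^r$ for all $b,b'\in\mathcal B$.

*Proof:* Let $x$ be the occupancy of $\pi^b$. Hoffman's bound [15] says that the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the constraint matrix. So there is an occupancy $x'$ with FEV $b'$ and $\delta\triangleq\|x-x'\|_1\le C\|b-b'\|$. We realize $x'$ by a policy that agrees with $\pi^b$ for a long time.

Run $\pi^b$. Whenever it proposes $a$ in state $s$, accept with probability $\kappa(s,a)=\min\{1,x'(s,a)/x(s,a)\}$, taken to be $1$ if $x(s,a)=0$. Let $\tau$ be the time of the first rejection, and set
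$$y(s,a)=\sum_t\gamma^t\,\mathbf{Prob}(S_t=s,A_t=a,t<\tau),\qquad\nu(s)=\sum_t\gamma^t\,\mathbf{Prob}(\tau=t,S_t=s).$$
The probability that $\tau\ge t$ and $(s,a)$ is proposed at time $t$ is at most $\mu_t^{\pi^b}(s,a)$. Therefore
$$y\le\kappa x\le x',\qquad\mathbf E\gamma^\tau\le\sum_{s,a}(1-\kappa(s,a))\,x(s,a)\le\delta.$$

The vector $y$ satisfies (1) with source $P_0-\nu$. Hence $x'-y\ge0$ satisfies (1) with source $\nu$. At time $\tau$, switch to the stationary policy proportional to $x'-y$. By Fact 1, the resulting policy has occupancy exactly $x'$.

Its marginal at time $t$ differs from that of $\pi^b$ by at most $\mathbf{Prob}(\tau\le t)\le\min(1,u_t)$, where $u_t=\delta\gamma^{-t}$. We may assume $\delta>0$. Fix $r'\in(r,1)$. Since $\beta\le\gamma^r$, Fact 3 gives
$$h(b)-h(b')\le C\sum_t\gamma^{rt}\min(1,u_t)^{r'}=C\delta^r\sum_t\min\big(u_t^{-r},u_t^{r'-r}\big)\le C\delta^r.$$
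Exchanging $b$ and $b'$ completes the proof. ∎

If $\mathcal B$ is a single point, the uniform policy has zero excess, so assume that it is not. Let $\mathcal U$ be the linear space parallel to $\mathcal B$. Within its affine hull, $\mathcal B$ is defined by facet inequalities $\ell_j(b)\ge0$, where $\ell_j$ is affine with gradient $\lambda_j\in\mathcal U$. Fix a relative interior point $b^\circ$.

*Lemma 2:* Let $r$ be as in Lemma 1. For $b,b'\in\mathcal B$ and $\eta\in(0,1]$, put
$$v=(1-\eta)b+\eta b^\circ,\qquad v'=(1-\eta)b'+\eta b^\circ,\qquad m_j=\min\{\ell_j(v),\ell_j(v')\}.$$
Then $m_j\ge c\eta$ and
$$\mathcal E(\pi_{\theta(v')},b)\le C\eta^r+C\sum_jm_j^{r-1}\,|\ell_j(v')-\ell_j(v)|.\tag{7}$$

*Proof:* The first claim holds because $\ell_j(b^\circ)>0$. We next show that, for every relative interior point $y$ and every $u\in\mathcal U$,
$$|\theta(y)^\top u|\le C\sum_j\ell_j(y)^{r-1}|\lambda_j^\top u|.\tag{8}$$

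The $\lambda_j$ span $\mathcal U$ because $\mathcal B$ is bounded. Scan them in increasing order of $\ell_j(y)$, keeping each one that is independent of its predecessors. This yields a basis $(\lambda_{j_i})$ of $\mathcal U$, with dual basis $(e_i)$. If $\ell_j(y)<\ell_{j_i}(y)$, then $\lambda_j^\top e_i=0$.

Only finitely many bases can occur. So both points $y\pm c\,\ell_{j_i}(y)e_i$ lie in $\mathcal B$, for a constant $c$ independent of $y$. The supergradient inequality at these two points, together with Lemma 1, gives $|\theta(y)^\top e_i|\le C\ell_{j_i}(y)^{r-1}$. Expanding $u=\sum_i(\lambda_{j_i}^\top u)e_i$ proves (8).

By (5),
$$\mathcal E(\pi_{\theta(v')},b)=[h(v')-h(v)]+\theta(v')^\top(v'-v)+[h(v)-h(b)]+\theta(v')^\top(v-b).$$
The first term is at most $|\theta(v)^\top(v'-v)|$. Thus (8) bounds the first two terms by the sum in (7). Lemma 1 bounds the third term by $C\eta^r$, and (8) bounds the fourth by $C\eta^{r-1}\eta$. ∎

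## V. Learning from Demonstrations

### A. An Estimator

The weights in (7) are large near a facet, so small values of $\ell_j$ must be estimated accurately. Ordinary dynamic programming makes this possible.

*Fact 4:* Let $\ell$ be affine with minimum zero on $\mathcal B$. There is a function $w\ge0$ on $\mathcal S\times\mathcal A$, with $\min_aw(s,a)=0$ for each $s$, such that every policy satisfies
$$\ell(\bar f_\pi)=\mathbf E_\pi\sum_t\gamma^tw(S_t,A_t).$$

Indeed, let $\lambda$ be the gradient of $\ell$, and let $J$ be the optimal $\gamma$-discounted cost-to-go for the cost $\lambda^\top f$. Take $w=\lambda^\top f+\gamma PJ-J$. The two sides differ by a constant, and both have minimum zero.

Let $w_j$ correspond to $\ell_j$. The estimator is as follows.

**Require:** an instance and $D$ demonstrations

1. Compute $\hat\ell_j=\frac1D\sum_d\sum_{t\le t_{\mathrm f}}\gamma^tw_j(s_{d,t},a_{d,t})$ for each facet $j$.
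2. Choose $b'\in\mathcal B$ to minimize $\max_j\big|\ell_j(b')^{1/2}-\hat\ell_j^{1/2}\big|$.
3. **Return** $\pi_{\theta(v')}$, where $v'=(1-1/D)b'+b^\circ/D$.

*Theorem 1:* On every instance, if $\gamma^{t_{\mathrm f}}\le1/D$, then this estimator has risk at most $CD^{-\min(\rho,1/2)}$.

*Proof:* Let $b$ be the expert's FEV. Without truncation, $\hat\ell_j$ averages independent variables in $[0,C]$ with mean $\ell_j(b)$. Its variance is then at most $C\ell_j(b)/D$, so
$$\mathbf E\big(\hat\ell_j^{1/2}-\ell_j(b)^{1/2}\big)^2\le C/D.$$
Truncation changes $\hat\ell_j$ by at most $C/D$, which preserves this bound. By step 2 and the triangle inequality, $\xi\triangleq\max_j|\ell_j(b')^{1/2}-\ell_j(b)^{1/2}|$ satisfies $\mathbf E\xi^2\le C/D$.

Apply Lemma 2 with $\eta=1/D$ and $r=\min(\rho,1/2)$. Mixing with $b^\circ$ does not increase differences of square roots, so $|\ell_j(v')-\ell_j(v)|\le2m_j^{1/2}\xi+\xi^2$. Since $m_j\ge c/D$ and $r\le1/2$, the excess is at most
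$$C\big(D^{-r}+D^{1/2-r}\xi+D^{1-r}\xi^2\big).$$
Its expectation is at most $CD^{-r}$. ∎

### B. A Lower Bound for Irreducible Instances

When $\beta>\gamma$, a change of order $\gamma^T$ in the FEV can alter the MDCE policy substantially around time $T$. Missing that change costs order $\beta^T$.

*Lemma 3:* Suppose the instance is irreducible, $\mathcal B$ is not a point, and $\rho<1$. Fix a vertex $b_0$ of $\mathcal B$. Let $b_T$, for $T\ge1$, be the FEV of the policy that follows $\pi^{b_0}$ before time $T$ and acts uniformly from then on. Then every predictor $\pi$ satisfies
$$\mathcal E(\pi,b_0)+\mathcal E(\pi,b_T)\ge c\beta^T.$$
Moreover, $b_T=(1-\eta)b_0+\eta b'$ for some $b'\in\mathcal B$ and $0\le\eta\le C\gamma^T$.

*Proof:* Choose an affine $\ell\ge0$ on $\mathcal B$ that vanishes only at $b_0$, and take $w$ from Fact 4. Call a pair $(s,a)$ *bad* if $w(s,a)>0$, and *good* otherwise. A policy has FEV $b_0$ exactly when it almost surely uses no bad pair. Hence $\ell(b_T)\le C\gamma^T$. Writing $b_T$ as a convex combination of vertices proves the last claim.

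Since $\ell$ is not identically zero on $\mathcal B$, some state $s^*$ has a bad action. From any state, every policy reaches $s^*$ within $|\mathcal S|$ steps with probability at least $c$. To see this, start with the set $\{s^*\}$ and repeatedly add every state from which all actions enter the current set with positive probability. If this process stopped short of $\mathcal S$, some stationary policy would make the complement closed, contrary to irreducibility.

At $s^*$, the policy $\pi^{b_0}$ has entropy at most $\log(|\mathcal A|-1)$. Acting uniformly from time $T$ onward therefore gains at least $c_1\beta^T$ in entropy, for some $c_1>0$. Thus
$$h(b_T)-h(b_0)\ge c_1\beta^T.\tag{9}$$

Let $q_t$ be the probability that the MDCE policy $\pi^{b_T}$ uses a bad pair by time $t$. Since $\ell(b_T)\ge c\gamma^tq_t$, we have $q_t\le C\gamma^{T-t}$. Modify $\pi^{b_T}$ so that, when it first proposes a bad pair, it switches permanently to good actions. The modified policy has FEV $b_0$. Fix $r'\in(\rho,1)$. By (9) and Fact 3,
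$$c_1\le C\sum_t\beta^{t-T}q_t^{r'}.$$

The terms with $|t-T|>k$ contribute at most $C\sum_{i>k}(\beta^i+\gamma^{(r'-\rho)i})$. Choose $k$, independently of $T$, to make this at most $c_1/2$. Because $q_t$ is nondecreasing, the remaining terms force $q_{T+k}\ge c$.

Under $\pi^{b_0}$, a bad pair has probability zero. So the squared Hellinger distance in (6) at time $T+k$ is at least $c$, which proves the lemma. ∎

*Theorem 2:* Suppose the instance is irreducible, $\mathcal B$ is not a point, and $\rho<1$. Then $\mathcal R_D\ge cD^{-\rho}$, even with infinitely long demonstrations. If experts are restricted to stationary policies and $t_{\mathrm f}<\infty$, the minimax risk is at least $c\,(D(t_{\mathrm f}+1))^{-\rho}$.

*Proof:* In Lemma 3, take the least $T$ for which the bound on $\eta$ is at most $1/(2D)$. Then $\beta^T\ge cD^{-\rho}$. One expert is $\pi^{b_0}$. The other follows a policy with FEV $b'$ with probability $\eta$, and follows $\pi^{b_0}$ otherwise. Its FEV is $b_T$. The data laws differ by at most $D\eta\le1/2$, so Fact 2 applies.

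For stationary experts, let $x_0$ be the occupancy of a deterministic stationary policy with only good actions, and let $x'$ be an occupancy with FEV $b'$. By irreducibility, $x_0$ gives every state mass at least $c$. The stationary policy with occupancy $(1-\eta)x_0+\eta x'$ therefore deviates from the first policy with probability at most $C\eta$ per step. Take the least $T$ that guarantees $C\eta D(t_{\mathrm f}+1)\le1/2$, and apply Fact 2 again. ∎

On these instances, Theorems 1 and 2 give $\mathcal R_D\asymp D^{-\rho}$ whenever $\rho\le1/2$ and $\gamma^{t_{\mathrm f}}\le1/D$. The hard experts are optimal or nearly optimal for a reward that is linear in the features.

### C. Optimality of the Exponent One-Half

The next example uses the mechanism of Hazan et al. [7]: the expert is noisy in a direction where the fitted model has almost no curvature.

*Theorem 3:* For all $\beta,\gamma$ and every integer $k\ge2$, there is an instance with two states, four actions and two features on which $\mathcal R_D\ge cD^{-k/(2k-1)}$.

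*Proof:* In the initial state, the four actions have features $(0,0)$, $(1,0)$, $(k,1)$ and $(k,-1)$. All lead to an absorbing state with zero features. Put $q=c_0D^{-1/(2k-1)}$ and $u=(4kq)^k$. For small enough $c_0$,
$$2kq\le1/2,\qquad u\le q/2,\qquad 8Du^2/q\le1/2.$$
Two experts choose the first action with probabilities $(1-2q,\,0,\,q\pm u,\,q\mp u)$, and behave identically afterward. The divergence between their data laws is at most $8Du^2/q$, so the total variation is at most $1/2$.

Their FEVs $(2kq,\pm2u)$ are interior to $\mathcal B$. In each case, the MDCE policy therefore has a first-step law $p\propto\exp(\theta^\top f)$. The first feature gives $p_1\ge1/2$ and $p_2\le2kq$, so
$$p_3p_4=p_1^2(p_2/p_1)^{2k}\le u^2.$$
The second feature gives $p_3-p_4=\pm2u$. Hence $p_3\ge2u$ for one expert and $p_3\le u/2$ for the other. The squared Hellinger distance is at least $u/2$. Now (6) with $t=0$ and Fact 2 give $\mathcal R_D\ge cu$. ∎

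### D. Estimators Based on the Empirical FEV

The algorithms in [2] use the demonstrations only through
$$\hat f=\frac1D\sum_d\sum_{t\le t_{\mathrm f}}\gamma^tf(s_{d,t},a_{d,t}).$$
For $\rho\le1/2$, this restriction can square the number of demonstrations needed.

*Theorem 4:* Let $\rho<1$ and $\gamma^{t_{\mathrm f}}\le1/D$. On every instance, some estimator that depends only on $\hat f$ has risk $O(D^{-\rho/2})$. If $\gamma$ is rational, there is an instance with two states, two actions and one feature on which every such estimator has risk $\Omega(D^{-\rho/2})$.

*Proof:* Let $b$ be the expert's FEV and $b'$ the projection of $\hat f$ onto $\mathcal B$. Then $\mathbf E\|b'-b\|\le CD^{-1/2}$. Lemma 2 with $r=\rho$ and $\eta=D^{-1/2}$ gives the upper bound.

For the lower bound, let $\mathcal S=\mathcal A=\{0,1\}$ and $f(s,a)=s+a$. The states are independent fair coin flips, whatever the actions. The first expert always plays $0$, and its FEV is a vertex $b_0$. In Lemma 3, $b_T=b_0+\gamma^T/(2-2\gamma)$. Fix $k\ge1$ with $p\triangleq\gamma^k/(2-2\gamma)\le1$. The second expert plays $1$ only at time $T'=T-k$, and does so with probability $p$. Its FEV is $b_T$.

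Under either expert,
$$D\hat f=\sum_{t\le t_{\mathrm f}}\gamma^tB_t+\gamma^{T'}M.$$
Here the $B_t$ are independent $\mathrm{Binomial}(D,1/2)$ variables, and $M\le D$ is an independent count. The count is zero for the first expert, and also if $T'>t_{\mathrm f}$.

Write $\gamma=i/j$ with positive integers $i,j$. Carrying by the rule $j\gamma^t=i\gamma^{t-1}$ expresses $\gamma^{T'}M$ as $\sum_{t\le T'}n_t\gamma^t$. The $n_t$ are nonnegative integers, with $n_t<j$ for $t\ge1$ and $n_0\le D\gamma^{T'}$.

Shifting $B_t$ by one changes its law in total variation by its largest point mass, which is at most $D^{-1/2}$. Conditioning on $M$, we find that the two laws of $\hat f$ differ by at most $(D\gamma^{T'}+jT')/\sqrt D$. Take the least $T'$ with $\gamma^{T'}\le1/(4\sqrt D)$. For large $D$ the distance is at most $1/2$, and Lemma 3 and Fact 2 give risk at least $c\beta^T\ge cD^{-\rho/2}$. ∎

## VI. Algorithms

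The algorithms in [2] alternate between deriving a soft Bellman policy and updating $\theta$. Both steps are governed by
$$W(\delta)\triangleq\sum_t\beta^t\min\{\delta z_t,(\delta z_t)^2\}.$$
Note that $W(\lambda\delta)\le(1+\lambda^2)W(\delta)$ for $\lambda\ge0$. In this section, constants depend only on $\beta$ and $\gamma$ unless stated otherwise.

*Lemma 4:* For $0<\delta\le1/2$,
$$W(\delta)\asymp\begin{cases}\delta^2,&\rho<2,\\ \delta^2\log(1/\delta),&\rho=2,\\ \delta^{\rho/(\rho-1)},&\rho>2.\end{cases}$$
There is also an integer $T(\delta)=O(\log(1/\delta))$ such that $\delta z_t\le1$ for $t\le T(\delta)$ and
$$\sum_{t\le T(\delta)}\beta^t(\delta z_t)^2\ge cW(\delta).$$

*Proof:* We have $\beta^tz_t^2=\gamma^{(2-\rho)t}$. If $\rho<2$, this is summable, and $T=0$ works. Otherwise let $T$ be the last time with $\delta z_T\le1$, so that $\gamma^T\asymp\delta^{1/(\rho-1)}$. The terms after $T$ sum to $\delta\gamma^{T+1}/(1-\gamma)\asymp\delta^{\rho/(\rho-1)}$. The other terms sum to $\delta^2\sum_{t\le T}\gamma^{(2-\rho)t}$, which has the stated order. ∎

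### A. Deriving a Soft Bellman Policy by Simulation

Suppose the reward $\theta^\top f$ is known and bounded by $1$ in absolute value, but $P$ is unknown. A method draws $n$ transitions from adaptively chosen state-action pairs and returns a policy $\hat\pi$. Its error is its suboptimality for the objective that $\pi_\theta$ maximizes:
$$\Delta(\hat\pi)\triangleq g(\theta)-H(\hat\pi)-\theta^\top\bar f_{\hat\pi}=\mathrm{KL}^\beta(\hat\pi\|\pi_\theta).$$
This model covers soft Q-learning and its time-dependent variants.

*Theorem 5:* For $n\ge|\mathcal S||\mathcal A|$, some method achieves $\mathbf E\Delta\le CW(n^{-1/2})$ for every $P$, where $C$ also depends on $|\mathcal S|$ and $|\mathcal A|$. Conversely, there is a reward on two states and two actions such that, for all large $n$, every method has $\mathbf E\Delta\ge cW(n^{-1/2})$ for some $P$.

*Proof:* Sample all pairs equally often, and return the soft Bellman policy of the empirical model $\hat P$. The error $\delta=\max_{s,a}\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1$ satisfies $\mathbf E\delta^2\le C/n$. By (3),
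$$\|\hat U_t-U_t\|_\infty\le\|\hat U_{t+1}-U_{t+1}\|_\infty+\frac{\delta\gamma^{t+1}}{1-\gamma},$$
so $\|\hat U_t-U_t\|_\infty\le C\delta\gamma^t$. The exponents in (3) for the two models thus differ by at most $C\delta z_t$.

If two vectors differ by at most $\epsilon$ in each coordinate, their Gibbs distributions have divergence at most $\min(2\epsilon,\epsilon^2/2)$. Hence
$$\Delta\le CW(\delta)\le C(1+n\delta^2)W(n^{-1/2}),$$
and taking expectations proves the upper bound.

For the lower bound, let $\mathcal S=\mathcal A=\{0,1\}$, let the reward be $s$, and fix $P_0$. Consider the two models
$$P^\pm(1|s,a)=\tfrac12\pm\delta a,\qquad\delta=\frac1{8\sqrt n}.$$
In both, $V_t(1)-V_t(0)=z_t$, so $Q_t(s,1)-Q_t(s,0)=\pm\gamma\delta z_t$. For $t\le T(\delta)$, the two soft Bellman action laws differ in total variation by $\tanh(\gamma\delta z_t/2)\ge c\delta z_t$. The divergences from any action law to these two therefore sum to at least $c(\delta z_t)^2$.

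For large $n$ we have $T(\delta)\le n$. The action law used by $\hat\pi$ at such a time then depends on at most $2n$ transitions, counting its own history. Each transition contributes divergence at most $32\delta^2/3$ between the models. So the observation laws are within total variation $1/2$.

Apply Fact 2 at each $t\le T(\delta)$ and sum with weights $\beta^t$. By Lemma 4, the two expected errors sum to at least $cW(\delta)$. ∎

### B. Gradient Methods

Call an instance with target $b$ *normalized* if both of the following hold:

1. $\mathbf E_\pi(u^\top f(S_t,A_t))^2\le\|u\|^2$ for all $\pi$, $t$ and $u$.
2. Some $\theta^*$ with $\|\theta^*\|\le1$ satisfies $\bar f_{\pi_{\theta^*}}=b$.

The norm is Euclidean, and $|\mathcal S|$, $|\mathcal A|$ and $K$ are unrestricted.

An *$N$-step method* is a deterministic procedure that knows $\beta$, $\gamma$, $K$ and $b$. It adaptively selects $\theta_1,\dots,\theta_N$, receives the exact values $g(\theta_i)$ and $\bar f_{\pi_{\theta_i}}$, and returns a parameter $\theta$. With exact policy derivation and evaluation, the gradient loop in [2] is such a method.

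*Theorem 6:* For $N\ge2$, the least worst-case value of $\mathcal E(\pi_\theta,b)$ that an $N$-step method can achieve over normalized instances is $\Theta(NW(N^{-3/2}))$. For $\rho>2$, the same holds over normalized instances with $\|f(s,a)\|\le1$.

*Proof:* *1) Upper bound.* Put $\pi=\pi_{\theta+u}$ and $d_t=\mathrm{Hel}(\mathbf P_t^\pi,\mathbf P_t^{\pi_\theta})\le\sqrt2$. By Cauchy–Schwarz and normalization, the two means of $u^\top f(S_t,A_t)$ differ by at most $2\|u\|d_t$. By (4) and (2),
$$\begin{aligned}0\le g(\theta+u)-g(\theta)-u^\top\bar f_{\pi_\theta}&=u^\top(\bar f_\pi-\bar f_{\pi_\theta})-\mathrm{KL}^\beta(\pi\|\pi_\theta)\\&\le\sum_t\big(2\gamma^t\|u\|d_t-(1-\beta)\beta^td_t^2\big)\le CW(\|u\|).\end{aligned}$$
In particular, $\nabla g(\theta)=\bar f_{\pi_\theta}$. For any $\delta>0$, the right side is at most $\epsilon+\frac\Lambda2\|u\|^2$, with $\epsilon=CW(\delta)$ and $\Lambda=2\epsilon/\delta^2$.

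We use the following result of Devolder et al. [11]. If a convex function has a minimizer of norm at most $1$, and its linearization errors lie in $[0,\epsilon+\frac\Lambda2\|u\|^2]$, then $N$ steps of the fast gradient method have error $O(\Lambda/N^2+N\epsilon)$. Apply this to (5), whose minimum is zero at $\theta^*$, with $\delta=N^{-3/2}$.

*2) A hard log-sum-exp function.* Let $M=2N+4$. Let $e_1,\dots,e_M$ be the standard basis of $\mathbf R^M$, and set $e_{M+1}=0$. There is one action of type $0$, with vector $\phi_0=0$. For $1\le i\le M$, there are $2^{M-i}$ actions of type $i$, with vector $\phi_i=e_{i+1}/2-e_i$. Define
$$\Phi(v)=\log\Big(1+\sum_{i=1}^M2^{M-i}\exp(\phi_i^\top v)\Big),$$
and let $p_v$ be the corresponding Gibbs law on types. For $j\ge2$,
$$\partial_j\Phi(v)=\tfrac12p_v(j-1)-p_v(j).$$
If $v$ is supported on the first $k$ coordinates, this vanishes for every $j\ge k+2$. So $\nabla\Phi(v)$ is supported on the first $k+1$ coordinates.

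Define $v^*$ by $\phi_i^\top v^*=-\log(2^M-1)$ for $1\le i\le M$. Back substitution gives $0\le v_i^*\le2M$, so $\|v^*\|\le2M^{3/2}$. Also $p_{v^*}(0)=1/2$, and $\nabla\Phi(v^*)$ is a multiple of $e_1$.

If $v$ is supported on the first $N+1$ coordinates, then $\phi_{N+2}^\top v=0$, so $p_v(0)\le2^{-(N+2)}$. Merging all nonzero types gives
$$\mathrm{KL}(p_{v^*}\|p_v)\ge\tfrac12(N+2)\log2-\log2=\tfrac N2\log2.\tag{10}$$

*3) Realization in an MDP.* Let $\delta=1/(4M^{3/2})$ and $K=M+N+1$. Let $O$ be a $K\times M$ matrix with orthonormal columns $o_1,\dots,o_M$. Each time $t\le T(\delta)$ has one active and one idle state. The active state occurs with probability $(\delta z_t)^2$, independently of past states and actions. After time $T(\delta)$, the process is absorbed in an idle state.

Idle states have zero features. In the active state at time $t$, an action of type $i$ has feature vector $O\phi_i/(2\delta z_t)$. The first normalization condition holds because $\|\phi_i\|\le2$.

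In every active state, $\pi_\theta$ draws types from $p_v$, where $v=O^\top\theta/(2\delta)$. Thus
$$g(\theta)=\omega\Phi(v)+\text{const},\qquad\omega=\sum_{t\le T(\delta)}\beta^t(\delta z_t)^2\ge cW(\delta).$$
Set $\theta^*=2\delta Ov^*$ and $b=\nabla g(\theta^*)$. Then $\|\theta^*\|\le1$, and $b$ is a fixed multiple of $o_1$. By (4) and (5),
$$\mathcal E(\pi_\theta,b)=\mathrm{KL}^\beta(\pi_{\theta^*}\|\pi_\theta)=\omega\,\mathrm{KL}(p_{v^*}\|p_v).$$

*4) Choice of the columns.* We use the resisting-oracle argument of Nemirovski and Yudin [16]. Fix $o_1$. After query $\theta_i$, choose $o_{i+1}$ orthogonal to the earlier columns and to $\theta_1,\dots,\theta_i$. Treat the output as query $N+1$, and choose the remaining columns orthogonal to all queries.

Then $O^\top\theta_i$ is supported on the first $i$ coordinates. By part 2, the answer to query $i$ depends only on $o_1,\dots,o_{i+1}$, so all answers agree with the final instance. By (10), the output has excess at least $cN\omega\ge cNW(N^{-3/2})$.

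For $\rho>2$, one active state is enough. Place it, with probability one, at the first time $T$ with $\delta z_T\ge1$, and use the same feature formula. Then $\|f\|\le1$ and $\omega=\beta^T\asymp\delta^{\rho/(\rho-1)}\asymp W(\delta)$. ∎

For $\rho>2$, this is the classical rate for convex functions whose gradient is Hölder of order $1/(\rho-1)$ [11], [12]. The theorem shows that MDCE duals have this smoothness and are as hard as that whole class.

## VII. Conclusions

The assumption $\beta=\gamma$ in MDCE IRL can be relaxed to $\gamma^2<\beta\le\sqrt\gamma$ without changing any of the three worst-case rates studied here, and it can be relaxed no further. A longer entropy horizon requires polynomially more demonstrations on every nontrivial irreducible instance. A shorter one costs a logarithmic factor in simulation and gradient error at $\beta=\gamma^2$, and a polynomial factor beyond it.

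These results have several limits. We treated the resources separately and did not optimize constants as the discount factors approach one. For $\rho>1/2$, we determined the worst-case demonstration exponent over instances, which individual instances may beat. The estimator in Theorem 1 examines every facet of $\mathcal B$, and we make no claim about its running time. The lower bound in Theorem 6 covers deterministic methods and uses exponentially many duplicate actions.

## References

[1] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "The principle of maximum causal entropy for estimating interacting processes," *IEEE Trans. on Information Theory*, vol. 59, no. 4, 2013.

[2] M. Bloem and N. Bambos, "Infinite time horizon maximum causal entropy inverse reinforcement learning," in *Proc. of IEEE Conference on Decision and Control*, 2014.

[3] P. D. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Annals of Statistics*, vol. 32, no. 4, 2004.

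[4] E. A. Feinberg and A. Shwartz, "Markov decision models with weighted discounted criteria," *Mathematics of Operations Research*, vol. 19, no. 1, 1994.

[5] M. Dudík, S. J. Phillips, and R. E. Schapire, "Maximum entropy density estimation with generalized regularization and an application to species distribution modeling," *Journal of Machine Learning Research*, vol. 8, 2007.

[6] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[7] E. Hazan, T. Koren, and K. Y. Levy, "Logistic regression: Tight bounds for stochastic and online optimization," in *Proc. of Conference on Learning Theory*, 2014.

[8] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *Proc. of Conference on Learning Theory*, 2019.

[9] D. Tiapkin *et al.*, "Fast rates for maximum entropy exploration," in *Proc. of International Conference on Machine Learning*, 2023.

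[10] A. Liu, "Sharp sample complexity of KL-regularized reinforcement learning," arXiv:2611.13480, 2026.

[11] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, 2014.

[12] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, no. 1, 2015.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 4, 1952.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
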